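# What an Overlap Score Is Worth: Tight Statistical-Query Exponents for Linear Causal Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal matching learns a representation from pairs of inputs that show one object in two domains. When the pairs are inferred, their quality is measured by *overlap*, the fraction $\alpha$ that are correct. We determine what this number guarantees when $p$-dimensional inputs are an unknown linear mixture of Gaussian non-causal features and a fixed number of bounded causal features, with well-conditioned latent covariances.

If the wrong matches are arbitrary, $\tilde O(p^{2J})$ matched and unmatched samples suffice in polynomial time once $\alpha>\frac23\cdot\frac45\cdots\frac{2J}{2J+1}$. The exponent is asymptotic to $\pi/(2\alpha^2)$. Suppose instead that each object is matched correctly with probability $\alpha$, independently of the data, and that the domains share their causal distribution. The exponent then follows a second sequence of thresholds and is asymptotic to $\log_3(1/\alpha)$.

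Except at the thresholds, we match both exponents with worst-case lower bounds for statistical-query algorithms and low-degree tests. At the 28.9% overlap reported for MatchDG on rotated MNIST, the two exponents are 18 and 2.

## 1 Introduction

Mahajan, Tople and Sharma (2021) proposed that a representation should agree on inputs that come from the same object. Their main theorem assumes that these *perfect matches* are known. Their algorithm MatchDG has to infer them, and it gets 28.9% right on rotated MNIST and 17.9% on Fashion-MNIST. The link between the two settings is an experiment. Perfect matches are mixed with random same-class pairs, and accuracy rises steadily with the perfect fraction.

We ask how far a guarantee for perfect matches can be extended to partly correct ones. Random errors are easy to handle in a linear model, because they only rescale the within-class cross-covariance of a pair. Inferred matches, however, depend on the data. The match function decides which wrong partner an input receives, and also which objects it gets right.

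These two freedoms have very different costs. Choosing the wrong partners makes the sample exponent logarithmic in $1/\alpha$. Choosing the correctly matched objects as well makes it quadratic in $1/\alpha$. An overlap score cannot distinguish the two situations.

**Contributions.** All results concern the linear model of Section 4.1.

1. For arbitrary matches of overlap $\alpha$, we find the sample exponent. It changes at $\alpha=2/3,\ 8/15,\ 16/35,\dots$ (Theorem 1).
2. For matches that are correct on a random subset, with a causal distribution common to both domains, we also find the exponent. Its thresholds begin $1/2,\ (3-\sqrt3)/6$ and decay at exponential rate 3 (Theorem 2 and Proposition 3).
3. One two-phase algorithm attains both exponents. The lower bounds, for statistical queries and low-degree tests, hold on linearly separable instances that satisfy the assumption behind MatchDG.

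## 2 Related Work

**Learning from matched inputs.** Heinze-Deml and Meinshausen (2021) penalize variation among inputs that share an identity. Mahajan et al. (2021) extend this to several domains and to unobserved objects. Bai et al. (2025) give finite-sample guarantees for linear predictors when every pair is correct up to independent additive noise. Nakada et al. (2023) relate linear contrastive learning to a cross-covariance matrix and show that it tolerates mismatched pairs. Here the errors may depend on the inputs and can cancel that matrix.

**Learning with many outliers.** Differences of perfect matches lie in a subspace, so the closest statistical problem is list-decodable subspace recovery (Raghavendra and Yau, 2020; Bakshi and Kothari, 2021). For Gaussian inliers whose covariance is a projection, Bakshi and Kothari use $p^{O(1/\alpha^2)}$ samples. For the related regression problem, Diakonikolas et al. (2021) prove a statistical-query lower bound of $p^{\Omega(1/\sqrt\alpha)}$. Theorem 1 has the same exponent on both sides, including its constant. Theorem 2 goes exponentially lower by using both members of a pair rather than their difference.

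**Techniques we build on.** The lower bounds use the hidden-direction construction of Diakonikolas, Kane and Stewart (2017) and the correlation argument of Feldman et al. (2017). Diakonikolas et al. (2023) extended that construction to singular distributions. We prove a version with the precise exponent that we need. The low-degree calculation is of the kind in Mao and Wein (2025).

The algorithm combines outlier filtering (Diakonikolas et al., 2016) with tensor unfolding followed by a power step (Richard and Montanari, 2014). The connection between maximal atoms and the Christoffel function is classical (Akhiezer, 1965). Li (2026) uses that function to study robust halfspace learning.

## 3 Insufficiency of overlap

A small example shows how wrong matches can hide correct ones. Within a class, let two centered inputs be
$$x=tv+g,\qquad x'=t'v+g',$$
where $v$ is the unknown causal direction and $g,g'\sim N(0,I-vv^\top)$ are independent. The match is perfect when $t=t'$.

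Let $s$ and $u$ be independent. Each equals $0$ with probability $2/3$ and $\pm\sqrt3$ with probability $1/6$ each. Put
$$t=(s+u)/\sqrt2,\qquad t'=(s-u)/\sqrt2. \tag{1}$$
Two thirds of the matches are perfect. Yet $s$ and $u$ have the first five moments of a standard Gaussian. All moments of $(x,x')$ up to degree five are therefore those of two independent standard Gaussian vectors, and none depends on $v$.

The exponents below are determined by how many moments can be hidden in this way.

## 4 A Moment View of Matching

### 4.1 Data-generating process

There are two training domains $d\in\{1,2\}$ and two classes $y\in\{\pm1\}$. An input is $x=A(x_c,x_a)\in\mathbb R^p$, with $A$ unknown and invertible. Given $(d,y)$, we assume:

- The causal features $x_c\in\mathbb R^r$ have an arbitrary law with $\|x_c\|\le B$.
- The non-causal features $x_a$ are Gaussian and independent of $x_c$, with arbitrary mean.
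- The covariance $\Sigma_{d,y}$ of $(x_c,x_a)$ has eigenvalues in $[1,B^2]$.

These laws are unknown and may depend on $d$ and $y$. The constants $r,B,\alpha$ are known and fixed, and $p\to\infty$.

For each class, $n$ anchors $x_i$ are drawn from domain 1. The *true partner* $x_i^*$ has the same causal features as $x_i$ and fresh non-causal features from that class in domain 2. The learner sees pairs $(x_i,x_i')$. It also receives $3n$ unmatched inputs from each class and domain, independent of the pairs.

**Definition 1.** The matches have *overlap* $\alpha$ if $x_i'=x_i^*$ for at least an $\alpha$ fraction of the anchors. They have *uniform overlap* $\alpha$ if $x_i'=x_i^*$ on a random set that contains each anchor with probability $\alpha$, independently across anchors and of all anchors and true partners. In both cases the matches are otherwise arbitrary.

Thus matches may be data-dependent and many-to-one.

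For a linear feature $x\mapsto\langle\theta,x\rangle$, write $A^\top\theta=(\theta_c,\theta_a)$. We call $\theta$ *causal* if $\theta_a=0$. The learner outputs an $r$-dimensional space $\Theta$ of features. Its *leakage* is the supremum of $\|\theta_a\|/\|\theta_c\|$ over nonzero $\theta\in\Theta$. Leakage $\varepsilon$ means that, in a suitable basis, the representation is $x_c+Ex_a$ with $\|E\|=\varepsilon$.

### 4.2 Two sequences of thresholds

Let $Z,Z'$ be independent standard Gaussians. Define
$$\alpha_J=\prod_{j=1}^J\frac{2j}{2j+1},\qquad 
\beta_\ell=\inf_F\frac{\mathbb E F(Z,Z')}{\mathbb E F(Z,Z)}.$$
The infimum is over nonnegative polynomials on $\mathbb R^2$ of degree at most $2\ell$ for which the denominator is positive. In particular $\alpha_0=\beta_0=1$.

**Definition 2.** A matching condition is *$\ell$-easy* if, for every fixed $r$ and $B$, a polynomial-time algorithm achieves leakage $o(1)$ with probability $1-o(1)$ whenever $n\ge p^\ell\log^2p$. Running time counts real arithmetic operations and singular value decompositions.

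A *statistical query* is a $[-1,1]$-valued function of a fixed number of independent pairs from each class. An oracle returns its expectation up to an adversarial error of at most $\delta$. As usual, tolerance $\delta$ stands for $\delta^{-2}$ samples. This model includes descent on matching or contrastive losses, for any architecture, when gradient coordinates are bounded and known to this accuracy.

**Definition 3.** A matching condition is *$\ell$-hard* if, for $r=1$ and some fixed $B$, there is a random instance with independent pairs and a test domain such that the following hold for each fixed $\gamma\in(0,1/2)$.

1. The pairs satisfy the condition. (For overlap $\alpha$, each is perfect with a fixed probability above $\alpha$.) Each $x_i'$ has the law of its class in domain 2. The causal law is the same in all three domains, and $y=\operatorname{sign}(x_c)$. No same-class causal distance exceeds a different-class one, which is Assumption 1 of Mahajan et al.
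2. For every algorithm making at most $\exp(p^{\gamma/\ell}/10)$ queries of tolerance $p^{-\ell/2+\gamma}$, some oracle makes it fail with probability $1-o(1)$. Any classifier it outputs has test accuracy $1/2+o(1)$, and any linear feature it outputs has leakage tending to infinity.
3. If $n\le p^{\ell-2\gamma}$, every polynomial $F$ of degree at most $p^{\gamma/(\ell+2)}$ in the whole sample satisfies $|\mathbb EF-\mathbb E_QF|\le o(1)\sqrt{\operatorname{Var}_QF}$. Under $Q$, all inputs are independent Gaussians with the same means and covariances.

### 4.3 The sample exponents

**Theorem 1.** *In the model of Section 4.1, for every $J\ge1$, overlap $\alpha$ is $2J$-easy if $\alpha>\alpha_J$ and $2J$-hard if $\alpha<\alpha_{J-1}$.*

**Theorem 2.** *Assume in addition that the law of $x_c$ given $y$ is the same in both domains. For every $\ell\ge1$, uniform overlap $\alpha$ is $\ell$-easy if $\alpha>\beta_\ell$ and $\ell$-hard if $\alpha<\beta_{\ell-1}$.*

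**Proposition 3.** *We have $\alpha_J\sim\frac12\sqrt{\pi/J}$. For absolute constants $c,C>0$ and all $\ell\ge1$,*
$$c\,3^{-\ell}\le\beta_\ell\le C\sqrt\ell\,3^{-\ell}.$$
*Moreover $\beta_1=1/2$, $\beta_2=(3-\sqrt3)/6$ and $\beta_3\le1/12$.*

The proofs are in Appendix A. As $\alpha\to0$, the two exponents are
$$(1+o(1))\frac{\pi}{2\alpha^2}\qquad\text{and}\qquad\log_3\frac1\alpha+O\!\Big(\log\log\frac1\alpha\Big).$$

When every match is perfect, $p-r$ differences determine the causal features almost surely. By Theorem 1, any fixed rate of arbitrary errors raises the exponent to at least 2.

## 5 Learning from imperfect matches

We write $\mathrm{He}_k$ for the monic Hermite polynomials. The symmetric Hermite tensors $H_k$ are defined by
$$e^{\langle s,z\rangle-\|s\|^2/2}=\sum_k\frac{\langle H_k(z),s^{\otimes k}\rangle}{k!}.$$
We view a tensor of order $k$ as a matrix whose rows are indexed by its first $\lceil k/2\rceil$ modes. Rank and operator norm refer to this matrix.

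Phase I removes pairs that create large moments in too many directions, and reads a short list of directions from what remains. Each causal direction will correlate with some listed direction, although the list may also contain directions planted by wrong matches. Phase II uses unmatched inputs to remove the non-causal part of every listed direction.

**Algorithm.** The constants $\Lambda,R,\kappa,k_0$ are chosen in the proofs. Split the unmatched inputs into three equal batches.

*Whitening.* From batch 1, compute the mean $\hat\mu_{d,y}$ and the inverse square root $W_{d,y}$ of the covariance. Represent a pair in class $y$ by
$$\zeta=\big(W_{1,y}(x-\hat\mu_{1,y}),\ W_{2,y}(x'-\hat\mu_{2,y})\big)\in\mathbb R^{2p}.$$

*Phase I.* For each class, run the following once on the given pairs and once on independent cross-domain pairs from batch 2.

1. Start with weights $\omega_i=1$. Maintain $T_k=\frac1n\sum_i\omega_iH_k(\zeta_i)$ for $1\le k\le2\ell$.
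2. While the best rank-$R$ approximation of some $T_k$ has Frobenius norm above $\Lambda$, scale it to a tensor $M$ of Frobenius norm 1. Put $s_i=|\langle M,H_k(\zeta_i)\rangle|$, and multiply each positive $\omega_i$ by $1-s_i/\max_{j:\omega_j>0}s_j$.
3. Reshape each of the top $R$ left singular vectors of each $T_k$ into a matrix with $2p$ rows. List its left singular vectors $q=(q_1,q_2)$ that have singular value at least $\kappa$.

*Phase II.* Let $W=W_{1,+1}$. Let $z=W(x-\hat\mu_{1,+1})$ range over batch 3 of class $+1$ in domain 1.

4. Normalize each nonzero $WW_{d,y}^{-1}q_d$ to a unit vector $w$. For $0\le k\le k_0$, let $\hat b(w,k)$ be the empirical mean of
$$\mathrm{He}_k(\langle w,z\rangle)\,z-\mathrm{He}_k'(\langle w,z\rangle)\,w. \tag{2}$$
5. Output the image under $W$ of the top $r$-dimensional eigenspace of $\sum_{w,k}\hat b\,\hat b^\top$.

## 6 The exponents at reported overlaps

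| $\alpha$ | Overlap (Theorem 1) | Uniform overlap (Theorem 2) |
|---|---|---|
| 75% | 2 | 1 |
| 28.9% (MatchDG, MNIST) | 18 | 2 |
| 17.9% (MatchDG, Fashion-MNIST) | 48 | 3 |
| 10% | 156 | 3 |

These are worst-case exponents in our model. They describe what an overlap score certifies, and do not predict performance on the image datasets.

Theorem 2 also applies to candidate lists. Suppose each anchor has ten candidates that always include its true partner. Choosing one at random gives uniform overlap $1/10$, so $p^3\log^2p$ anchors suffice when the causal laws agree. In the worst case, such lists are more useful than single matches that are 60% correct, for which the exponent is 4.

## 7 Conclusion

In the linear model, the value of imperfect matches depends far more on whether all objects are covered than on the fraction that is correct. This suggests reporting overlap within groups of objects, particularly those with extreme causal features.

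Our lower bounds apply to statistical queries and low-degree tests, not to all efficient algorithms, and their bound $B$ depends on $\alpha$. We have not settled the threshold values themselves or treated nonlinear mixing.

## A Theory and Proofs

Constants $C,c$ do not depend on $p$ or $n$. Let $h_i=\mathrm{He}_i/\sqrt{i!}$ and $K_j(t)=\sum_{i\le j}h_i(t)^2$. Odd $h_i$ vanish at zero and $h_{2i}(0)^2=\binom{2i}{i}4^{-i}$, so induction gives
$$K_{2J}(0)=K_{2J+1}(0)=1/\alpha_J.$$
A nonnegative univariate polynomial is a sum of squares. Applying Cauchy–Schwarz to the Hermite coefficients of each summand gives
$$f(0)\le K_j(0)\,\mathbb Ef(Z)\qquad(f\ge0,\ \deg f\le2j). \tag{3}$$

### A.1 Proof of Proposition 3

The estimate for $\alpha_J$ is Wallis's formula. In the coordinates (1), $\beta_\ell$ is the infimum of $\mathbb EF(Z,Z')/\mathbb EF(\sqrt2Z,0)$.

Expanding $e^{\sqrt2at-a^2/2}=e^{\sqrt2at-a^2}e^{a^2/2}$ in $a$ gives
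$$G_i:=\mathbb Eh_i(\sqrt2Z)^2=\sum_j\binom i{2j}2^{i-2j}\binom{2j}j4^{-j}=\frac1\pi\int_0^\pi(2+\cos\phi)^i\,d\phi\asymp\frac{3^i}{\sqrt{i+1}}.$$
Taking $F(s,u)=h_\ell(s)^2$ proves the upper bound.

For the lower bound, every $q$ of degree at most $\ell$ satisfies $\mathbb Eq(\sqrt2Z)^2\le(\sum_{i\le\ell}G_i)\,\mathbb Eq(Z)^2$, by Cauchy–Schwarz. Apply this to the squares that sum to $F(s,0)$, and then apply (3) in $u$:
$$\mathbb EF(\sqrt2Z,0)\le\Big(\sum_{i\le\ell}G_i\Big)K_\ell(0)\,\mathbb EF(Z,Z')\le C3^\ell\,\mathbb EF(Z,Z').$$

For the small cases, consider polynomials $q(s,u)$ of degree at most $\ell$ with $q(s,0)=\sum_ia_ih_i(s)$. The least possible value of $\mathbb Eq(Z,Z')^2$ is $\sum_ia_i^2/K_{\ell-i}(0)$. The infimum over sums of squares is therefore the reciprocal of the top eigenvalue of
$$\Big(\sqrt{K_{\ell-i}(0)K_{\ell-j}(0)}\ \mathbb E\,h_i(\sqrt2Z)h_j(\sqrt2Z)\Big)_{0\le i,j\le\ell}.$$
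This matrix splits by parity.

- For $\ell=1$ it is $\operatorname{diag}(1,2)$.
- For $\ell=2$ its blocks are $(2)$ and $\frac12\begin{pmatrix}3&\sqrt3\\ \sqrt3&9\end{pmatrix}$, so the top eigenvalue is $3+\sqrt3$.
- For $\ell=3$ its odd block is $\begin{pmatrix}3&3\\3&11\end{pmatrix}$, which has eigenvalue 12.

By Hilbert's theorem, nonnegative bivariate polynomials of degree at most four are sums of squares. The first two values are thus exact. ∎

### A.2 Constructing the wrong matches

We use a standard duality argument.

**Lemma 4.** *Let $\mathcal L$ be a linear functional on the polynomials of degree at most $k$ on $\mathbb R^m$. If $\mathcal L(F)>0$ for every nonzero $F\ge0$, then $\mathcal L$ is integration against a bounded, compactly supported, nonnegative function.*

*Proof.* Such integrals form a convex cone in a finite-dimensional space. If $\mathcal L$ is outside it, separation gives $F\ne0$ with $\mathcal L(F)\le0\le\int F\varphi$ for every such function $\varphi$. Then $F\ge0$, a contradiction. ∎

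**Lemma 5.** *Assume the hardness hypothesis of Theorem 1, with $\ell=2J$, or that of Theorem 2. There is a bounded exchangeable pair $(t,t')$ with unit variances whose moments of degree below $2\ell$ are those of $(Z,Z')$. In the first case $\Pr(t=t')>\alpha$. In the second, $t=t'$ on an event of probability $\alpha$ that is independent of $t$.*

*Proof.* We apply Lemma 4 in degree $2\ell-1$. Nonnegative polynomials in this space have degree at most $2\ell-2$.

In the first case, choose $\alpha<\alpha'<\alpha_{J-1}$ and set
$$\mathcal L(f)=\frac{\mathbb Ef(Z)-\alpha'f(0)}{1-\alpha'}.$$
By (3) with $j=2J-1$, Lemma 4 applies. Since $\mathcal L(1)=1$, it gives a probability density, which we may symmetrize. Let $u=0$ with probability $\alpha'$, and otherwise draw $u$ from this density. Draw $s$ independently from a compactly supported density representing $f\mapsto\mathbb Ef(Z)$. Define $(t,t')$ by (1).

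In the second case, set
$$\mathcal L(F)=\frac{\mathbb EF(Z,Z')-\alpha\,\mathbb EF(Z,Z)}{1-\alpha}.$$
Lemma 4 applies because $\alpha<\beta_{\ell-1}$. It gives a probability density $\varphi$, which we may make exchangeable. On polynomials in one variable, $\mathcal L$ is Gaussian expectation. So the marginal $\nu$ of $\varphi$ has Gaussian moments below degree $2\ell$.

With probability $\alpha$, draw $t=t'\sim\nu$. Otherwise draw $(t,t')\sim\varphi$. In both branches $t\sim\nu$, so the branch is independent of $t$. For $\deg F<2\ell$, the mean of $F$ is $\alpha\mathbb EF(Z,Z)+(1-\alpha)\mathcal L(F)=\mathbb EF(Z,Z')$.

The variances are 1 when $\ell\ge2$. For $\ell=1$, rescale the pair. ∎

### A.3 Proof of the lower bounds

Put $D=p-1$, and give the unit sphere of $\mathbb R^D$ its uniform probability measure. Exact matches make the law of a pair singular, which the next lemma allows.

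**Lemma 6.** *Fix $B$, integers $m,k\ge1$, and $\eta\in(0,1/2)$. Put $\rho_0=D^{-1/2+\eta}$. For $v$ in a measurable set $\mathcal V$ of unit vectors, let $P_v$ be the law of $(t_jv+g_j)_{j\le m}$, where the $g_j\sim N(0,I-vv^\top)$ are independent of each other and of $t$. The law of $t$ may depend measurably on $v$, but it is supported in $[-B,B]^m$ and has standard Gaussian moments below degree $k$. Let $Q$ be the standard Gaussian law. For large $D$ and any $|f|\le1$, the set of $v\in\mathcal V$ with*
$$|\mathbb E_{P_v}f-\mathbb E_Qf|>C\rho_0^{k/2}$$
*has measure at most $\exp(-D^{2\eta}/5)$.*

*Proof.* Let $S\subseteq\mathcal V$ have measure $\pi>0$, and let $P_S$ be the average of $P_v$ over $S$. For a multi-index $\mathbf i$, put $a_{\mathbf i}(v)=\mathbb E\prod_jh_{i_j}(t_j)$. These coefficients vanish for $1\le|\mathbf i|<k$. They are uniformly bounded, by Cramér's inequality $|h_i(t)|\le1.09\,e^{t^2/4}$.

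Smooth $P_S$ by replacing each vector $z$ with $\lambda z+\sqrt{1-\lambda^2}\,g$, where $\lambda<1$ and $g$ is a fresh standard Gaussian. The result $P_S^\lambda$ has bounded density with respect to $Q$. Its normalized Hermite coefficient of multi-degree $\mathbf i$ is $\lambda^{|\mathbf i|}\mathbb E_{v\in S}[a_{\mathbf i}(v)v^{\otimes|\mathbf i|}]$. With $\rho=\langle v,v'\rangle$, Parseval's identity gives
$$\chi^2(P_S^\lambda\|Q)=\sum_{|\mathbf i|\ge k}\lambda^{2|\mathbf i|}\,\mathbb E_{v,v'\in S}\big[a_{\mathbf i}(v)a_{\mathbf i}(v')\rho^{|\mathbf i|}\big]\le C\,\mathbb E_{v,v'\in S}\frac{|\rho|^k}{(1-|\rho|)^m}.$$

On the whole sphere, $\rho$ has density at most $\sqrt D(1-\rho^2)^{(D-3)/2}$. Split the last expectation at $|\rho|=\rho_0$, and use $1-|\rho|\ge(1-\rho^2)/2$. The resulting bound does not depend on $\lambda$. Total variation is lower semicontinuous under weak convergence, so letting $\lambda\to1$ gives
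$$(\mathbb E_{P_S}f-\mathbb E_Qf)^2\le C'\rho_0^k+C'\pi^{-2}\sqrt D\,(1-\rho_0^2)^{(D-3)/2-m}.$$

Take $S$ to be the set on which $\mathbb E_{P_v}f-\mathbb E_Qf>\sqrt{2C'}\rho_0^{k/2}$. The inequality forces $\pi\le\exp(-(1/4-o(1))D^{2\eta})$. Repeat with $-f$. ∎

**The instance.** Take $(t,t')$ from Lemma 5, with both coordinates bounded by $B_0\ge1$. Let $\mu=B_0(1,\dots,1)\in\mathbb R^D$. Draw $v$ uniformly from
$$\mathcal V=\{v:\ 2B_0\le\langle\mu,v\rangle\le3B_0\},$$
whose measure tends to $\Pr(2\le Z\le3)>0$. A pair in class $y$ is
$$x=(y+Z,\ \ y\mu+tv+g),\qquad x'=(2y+Z',\ \ y\mu+t'v+g'),$$
with independent $g,g'\sim N(0,I-vv^\top)$.

The causal feature is $x_c=\langle(0,v),x\rangle=y\langle\mu,v\rangle+t$. The non-causal features are the coordinates orthogonal to $(0,v)$. Thus $A$ is orthogonal, $\Sigma_{d,y}=I$, and we may take $B=4B_0$. When $t=t'$, we take $x'$ as the true partner. In the test domain the classes are balanced and the non-causal means are zero, so $x=(Z,\ x_cv+g)$.

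We have $y=\operatorname{sign}(x_c)$. Same-class causal distances are at most $2B_0$, and different-class distances are at least $2B_0$. Together with Lemma 5, this proves item 1 of Definition 3.

**Statistical queries.** The training means do not depend on $v$, so we subtract them. We also average each query over the first coordinates of its inputs. Lemma 6 then applies with $k=2\ell$ and $\eta=\gamma/(2\ell)$. For large $p$, $C\rho_0^\ell\le p^{-\ell/2+\gamma}$.

Fix the algorithm's random seed, and answer each query by its expectation under $Q$. The resulting queries and output do not depend on $v$. By a union bound, all the answers are valid for a $1-o(1)$ fraction of $\mathcal V$.

Now apply Lemma 6 with $k=m=1$ to the output classifier in each test class. For a $1-o(1)$ fraction of $\mathcal V$, its probability of predicting $+1$ is within $o(1)$ of the same Gaussian probability in both classes. Its accuracy is therefore $1/2+o(1)$. Likewise, a fixed unit feature has inner product $o(1)$ with $(0,v)$ with probability $1-o(1)$. This proves item 2.

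**Low-degree tests.** Regard each unmatched input as half of an extra pair, so that there are $N=O(n)$ pairs. Let $\Delta=p^{\gamma/(\ell+2)}$. The supremum of $(\mathbb EF-\mathbb E_QF)^2/\operatorname{Var}_QF$ equals the sum of the squared Hermite coefficients of degrees $1$ to $\Delta$.

A nonzero coefficient has degree at least $2\ell$ in each pair that it involves, and each such pair has $O(\Delta^2)$ possible bidegrees. On the sphere, $\mathbb E\rho^{2j}\le(2j/D)^j$. Conditioning on $\mathcal V$ costs a constant factor. So the sum is at most
$$C\sum_{1\le j\le\Delta/2\ell}\binom Nj(C\Delta^2)^j\,\mathbb E\rho^{2\ell j}\le C\sum_{j\ge1}\big(CN\Delta^{\ell+2}D^{-\ell}\big)^j=O(p^{-\gamma}).$$
This proves item 3. ∎

### A.4 Analysis of the filter

Assume $n\ge p^\ell\log^2p$. In a given class and domain, let $\xi$ be the centered latent vector multiplied by $\Sigma_{d,y}^{-1/2}$. Its causal part has norm at most $2B$, and its remaining part is an independent standard Gaussian.

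A whitened input has the form $z=S\xi+e$, where $S=W_{d,y}A\Sigma_{d,y}^{1/2}$. The empirical covariance of $n\ge p$ isotropic sub-Gaussian vectors has operator error $O(\sqrt{p/n})$ with probability $1-o(1)$ (Vershynin, 2018, Theorem 4.6.1). We may therefore condition on batch 1 and assume
$$\|SS^\top-I\|\le C\sqrt{p/n},\qquad\|e\|=o(1). \tag{4}$$
The latent covariances agree within a factor $B^2$. Hence, for any two whitening matrices $W',W''$, the singular values of $W'W''^{-1}$ lie in $[1/(2B),2B]$.

**Lemma 7.** *Let $\zeta_1,\dots,\zeta_n$ represent either the true pairs $(x_i,x_i^*)$ of a class or its independent pairs. There is a constant $L$ such that, for every fixed $R$, with probability $1-o(1)$,*
$$\frac1n\sum_i|\langle M,H_k(\zeta_i)\rangle|\le L \tag{5}$$
*for all $1\le k\le2\ell$ and all $M$ with $\|M\|_F\le1$ and rank at most $R$.*

*Proof.* Condition on the causal features. Then $\zeta_i=m_i+\Gamma^{1/2}g_i$, with independent standard Gaussians $g_i$ and $\|m_i\|\le C$. By (4), $\Gamma-I=E+E'$, where $\|E\|\le C\sqrt{p/n}$, and $E'$ has rank at most $2r$ and bounded norm.

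By the generating function, $H_k(\zeta_i)$ is a fixed linear combination of the symmetrized tensors
$$\big((\Gamma^{1/2})^{\otimes a}H_a(g_i)\big)\otimes m_i^{\otimes b}\otimes(\Gamma-I)^{\otimes j},\qquad a+b+2j=k.$$
For any tensor $U$ of order $a$, $\mathbb E\langle U,H_a(g)\rangle^2\le a!\,\|U\|_F^2$. If $\ell\ge2$, then $\|\Gamma-I\|_F\le C$. If $\ell=1$, the factor $\Gamma-I$ contributes only $\langle M,\Gamma-I\rangle$, whose size is at most $C+\sqrt R\|E\|$. In both cases, for large $p$,
$$\mathbb E\langle M,H_k(\zeta_i)\rangle^2\le C, \tag{6}$$
with $C$ independent of $R$.

Let $\epsilon_i$ be random signs. By symmetrization and contraction, the expected supremum over $M$ of the left side of (5) minus its mean is at most
$$2\sqrt R\ \mathbb E\Big\|\frac1n\sum_i\epsilon_iH_k(\zeta_i)\Big\|. \tag{7}$$
Tropp (2016) shows that independent centered $d_1\times d_2$ matrices $X_i$ satisfy
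$$\mathbb E\Big\|\sum_iX_i\Big\|\le C\sigma\sqrt{\log(d_1+d_2)}+C\log(d_1+d_2)\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2},$$
where $\sigma^2=\max(\|\sum_i\mathbb EX_iX_i^\top\|,\|\sum_i\mathbb EX_i^\top X_i\|)$.

Our matrices have sides at most $(2p)^\ell$, so (6) for rank-one $M$ gives $\sigma^2\le Cnp^\ell$. Also $\|H_k(\zeta)\|_F\le C(\|\zeta\|+\sqrt p)^k$. Therefore (7) is at most
$$C\sqrt R\left(\sqrt{\frac{p^\ell\log p}{n}}+\frac{(p+\log n)^\ell\log p}{n}\right)=o(1).$$
The supremum is nonnegative, so Markov's inequality completes the proof. ∎

For a small constant $\varepsilon$ to be chosen, set
$$\Lambda=L/\varepsilon,\qquad R=\lceil(2\Lambda/\varepsilon)^2\rceil,\qquad\kappa=\varepsilon/(4\Lambda\sqrt R).$$
In a run on the given pairs, let $G$ index the correct matches. In a run on independent pairs, let $G$ index all of them. The terms of (5) are nonnegative, so its bound holds for the sum over $G$, however $G$ was selected.

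**Lemma 8.** *Suppose (5) holds. Each run stops after at most $n$ updates, lists $O(1)$ vectors, and satisfies $\sum_{i\in G}(1-\omega_i)\le\varepsilon n$. Let $e_1,e_2$ be orthonormal, with $|\langle q,e_j\rangle|<\kappa$ for all listed $q$ and $j=1,2$. Then every nonnegative polynomial $F$ of degree at most $2\ell$ satisfies*
$$\frac1n\sum_{i\in G}\omega_iF(\langle e_1,\zeta_i\rangle,\langle e_2,\zeta_i\rangle)\le\mathbb EF(Z,Z')+C_F\,\varepsilon, \tag{8}$$
*where $C_F$ is the sum of the absolute coefficients of $F$ in the basis $\mathrm{He}_a\mathrm{He}_b$.*

*Proof.* Each update sets a positive weight to zero. At an update, $\sum_i\omega_is_i>\Lambda n$ and $\sum_{i\in G}\omega_is_i\le Ln$. So at most an $\varepsilon$ fraction of the removed weight belongs to $G$. The total weight removed is at most $n$. Each reshaped vector has Frobenius norm 1, so it contributes at most $\kappa^{-2}$ vectors to the list.

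Let $u_1,\dots,u_k\in\{e_1,e_2\}$, and suppose that $|\langle T_k,u_1\otimes\dots\otimes u_k\rangle|>\varepsilon$ at termination. Singular values after the first $R$ are at most $\Lambda/\sqrt R\le\varepsilon/2$, and the first $R$ sum to at most $\Lambda\sqrt R$. So one of the top $R$ left singular vectors has inner product of size at least $2\kappa$ with $u_1\otimes\dots\otimes u_{\lceil k/2\rceil}$.

Its reshaping $U$ satisfies $\|U^\top u_1\|^2\ge4\kappa^2$. Singular values of $U$ below $\kappa$ contribute at most $\kappa^2$ to this quantity. Since $\|U\|_F=1$, some listed $q$ has $\langle q,u_1\rangle^2\ge3\kappa^2$, contrary to the hypothesis.

Thus, for $1\le a+b\le2\ell$,
$$\Big|\frac1n\sum_i\omega_i\,\mathrm{He}_a(\langle e_1,\zeta_i\rangle)\,\mathrm{He}_b(\langle e_2,\zeta_i\rangle)\Big|=|\langle T_{a+b},e_1^{\otimes a}\otimes e_2^{\otimes b}\rangle|\le\varepsilon.$$
Expand $F$ in this basis, use $\sum_i\omega_i\le n$, and drop the nonnegative terms outside $G$. ∎

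When the causal means differ between domains, centered perfect matches do not have difference zero. The next fact shows that this costs nothing.

**Lemma 9.** *For all $J\ge1$ and real $t$, $K_{2J}(t)\ge K_{2J}(0)$.*

*Proof.* Put $N=2J+1$, $f=h_N$ and $K=K_{2J}$. The Christoffel–Darboux identity gives $K=f'^2-ff''$. Together with $f''=tf'-Nf$, this yields
$$K'=tK-ff'=tf'^2-(1+t^2)ff'+Ntf^2.$$
The last quadratic form is nonnegative for $t\in[t_-,t_+]$, where $t_\pm=\sqrt N\pm\sqrt{N-1}$. All zeros of $h_1,\dots,h_{N-1}$ are real and below $2\sqrt{N-1}<t_+$. So $K$ is nondecreasing on $[t_-,\infty)$.

Write $f(t)=f'(0)\,t\prod_{j\le J}(1-t^2/z_j^2)$. The cubic coefficient gives $\sum_jz_j^{-2}=(N-1)/6$. Since $t_-^2\le1/(4(N-1))$, each factor of the product lies in $[0,1]$ on $[0,t_-]$. There $f(t)^2\le K(0)t^2$, and so
$$K(t)-K(0)=\int_0^tsK(s)\,ds-\tfrac12f(t)^2\ge\int_0^ts\,(K(s)-K(0))\,ds.$$
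A negative minimum $-a$ of the left side on $[0,t_-]$ would satisfy $a\le at_-^2/2$, which is impossible. Finally, $K$ is even. ∎

### A.5 Proof of the upper bounds

Fix a class in which the overlap condition holds, and omit it from the notation. For a nonzero causal $\theta$, put
$$\sigma_d=\|W_d^{-1}\theta\|,\qquad e_1=(W_1^{-1}\theta/\sigma_1,\,0),\qquad e_2=(0,\,W_2^{-1}\theta/\sigma_2).$$

**Claim 1.** *For small enough $\varepsilon$, with probability $1-o(1)$, every nonzero causal $\theta$ has $|\langle q,e_d\rangle|\ge\kappa$ for some listed $q$ and some $d$.*

Suppose this fails for $\theta$. Then (8) holds in both runs for this class. Write $a=\langle e_1,\zeta\rangle$ and $b=\langle e_2,\zeta\rangle$.

*Theorem 1, with $\ell=2J$.* On every true pair,
$$u:=\frac{\sigma_1a-\sigma_2b}{\sqrt{\sigma_1^2+\sigma_2^2}}=\frac{\langle\theta,\hat\mu_2-\hat\mu_1\rangle}{\sqrt{\sigma_1^2+\sigma_2^2}}=:u_0.$$
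We have $|u_0|\le2B$, since $\sigma_d\ge(1-o(1))\|\theta_c\|$. Take
$$F(a,b)=\Big(\sum_{j\le2J}h_j(u_0)h_j(u)\Big)^2\Big/K_{2J}(u_0)^2.$$
This polynomial has degree at most $2\ell$ and equals 1 on true pairs. By Lemma 9, $\mathbb EF(Z,Z')=1/K_{2J}(u_0)\le\alpha_J$. Also $C_F$ is bounded in terms of $B$ and $J$. So (8) gives $\alpha-\varepsilon\le\alpha_J+C\varepsilon$, which is false for small $\varepsilon$.

*Theorem 2.* Let $t$ be $\langle\theta,x\rangle$ standardized to mean 0 and variance 1. It is bounded by $2B$ and has the same law in both domains. By (4), $a$ and $b$ are uniformly within $o(1)$ of the values of $t$ at the two inputs. Empirical moments of $t$ converge uniformly in $\theta$, since they are determined by finitely many moments of $x_c\in\mathbb R^r$.

In the run on independent pairs, at most $\varepsilon n$ weight is removed. The last display in the proof of Lemma 8 therefore gives $|\mathbb E\,\mathrm{He}_j(t)|\le C\varepsilon$ for $1\le j\le2\ell$.

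Since $\alpha>\beta_\ell$, we can fix, independently of $\varepsilon$, a polynomial $F\ge0$ of degree at most $2\ell$ with $\alpha\mathbb EF(Z,Z)>\mathbb EF(Z,Z')$. In the run on the given pairs, $G$ contains an independent random subset of density $\alpha$. So the left side of (8) is at least
$$\alpha\,\mathbb EF(t,t)-C\varepsilon\ge\alpha\,\mathbb EF(Z,Z)-C'\varepsilon.$$
This contradicts (8) for small $\varepsilon$, and proves Claim 1.

**Claim 2.** *If the conclusion of Claim 1 holds, Phase II has leakage $o(1)$ with probability $1-o(1)$.*

We have $\langle WW_d^{-1}q_d,\,W^{-1}\theta\rangle=\sigma_d\langle q,e_d\rangle$. By the comparison of whitening matrices, some $w$ in step 4 has correlation of size at least $\kappa/(4B^2)$ with $W^{-1}\theta$.

In class $+1$ of domain 1, let $O$ be the orthogonal factor in the polar decomposition of $S$. Put $z_0=O\xi$ and $V=O(\mathbb R^r\times\{0\})$. The vectors $W^{-1}\theta$ with $\theta$ causal form the space $S^{-\top}(\mathbb R^r\times\{0\})$, which is $o(1)$-close to $V$ by (4). So every unit $v\in V$ has
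$$|\langle w,v\rangle|\ge\kappa':=\kappa/(8B^2)\quad\text{for some }w.$$

Let $b(w,k)$ be the expectation of (2) with $z_0$ in place of $z$. Gaussian integration by parts in the directions of $V^\perp$ gives $b(w,k)\in V$ for every unit $w$. Next we show that these vectors span $V$.

Take $v$ and $w$ as above, and $\lambda=(2B+1)/\kappa'$. The generating function gives
$$\sum_{k\ge0}\frac{\lambda^k}{k!}\langle b(w,k),v\rangle=\mathbb E\Big[\big(\langle v,z_0\rangle-\lambda\langle w,v\rangle\big)\,e^{\lambda\langle w,z_0\rangle-\lambda^2/2}\Big].$$
Since $|\langle v,z_0\rangle|\le2B$, the first factor has constant sign and size at least 1. By Jensen's inequality, the right side has size at least $e^{-\lambda^2/2}$.

We also have $\sum_k(2\lambda)^k|\mathrm{He}_k(s)|/k!\le e^{2\lambda|s|+2\lambda^2}$, and $\langle w,z_0\rangle$ is sub-Gaussian uniformly in $w$. So the $k$th term of the series has size at most $C2^{-k}$. Hence there are constants $k_0$ and $c>0$ such that $|\langle b(w,k),v\rangle|\ge c$ for some $k\le k_0$. The matrix $\sum_{w,k}bb^\top$ therefore has range $V$, and its nonzero eigenvalues are at least $c^2$.

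By (4), replacing $z_0$ with $z$ changes every unit linear form by $o(1)$ in each fixed $L^j$ norm. By Hölder's inequality, it changes $b(w,k)$ by $o(1)$. Batch 3 is independent of the list, so the mean squared sampling error is $O(p/n)$. Thus all of the $O(1)$ estimates satisfy $\|\hat b-b\|=o(1)$ with probability $1-o(1)$. The vectors $b$ are bounded, so the eigenspace in step 5 is $o(1)$-close to $V$.

For a unit vector $u$ in that eigenspace, $A^\top Wu=\Sigma_{1,+1}^{-1/2}S^\top u$. Its non-causal part has norm $o(1)$, and its causal part has norm at least $(1-o(1))/B$. This proves Claim 2 and completes the proofs of Theorems 1 and 2. ∎
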